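# Instance-optimal discretization for distributionally robust optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for discretized distributionally robust optimization (DRO) problems are stated in terms of the mesh size. We give a deterministic adaptive scheme, for losses convex in the decision and Lipschitz in the uncertainty, and compare it on each instance with every method that guarantees the same accuracy. The comparison assumes that the Lipschitz constants of the instance lie a fixed fraction below the known bound. On a connected compact support, the number of scenarios is optimal up to a constant factor in two cases: Lipschitz moment conditions that have a Slater point and are accessed through scenarios, and Wasserstein balls, at accuracies small relative to the radius. The factor does not depend on the accuracy, the decision dimension, the number of constraints or the sample size. For arbitrary closed convex ambiguity sets, the scheme is optimal up to a logarithm, which deterministic methods cannot avoid.

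**Keywords:** Distributionally robust optimization; Adaptive discretization; Instance optimality; Moment conditions; Wasserstein metric

## 1. Introduction

Distributionally robust optimization (DRO) protects a decision against every distribution in an ambiguity set. It goes back to Scarf [17], and structured models are usually solved through duality, see, e.g., [6,8]. For a general loss, an alternative is to restrict the distributions to finitely many scenarios [16,21].

In this paper, we study how many scenarios are needed for the problem

$$
\vartheta(f):=\min_{x\in X}\max_{P\in\mathcal P}\mathbb E_P[f(x,\xi)]. \tag{1.1}
$$

Here $X\subset\mathbb R^n$ is compact and convex, $\Xi\subset\mathbb R^d$ is compact with diameter $D>0$, and $\mathcal P$ is a nonempty, convex, weakly closed subset of the set $\mathscr P(\Xi)$ of distributions on $\Xi$. The loss belongs to the class $\mathcal F_L$ of continuous functions on $X\times\Xi$ that are convex in $x$ and $L$-Lipschitz in $\xi$.

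Liu, Yuan, Zeng and Zhang [12] restrict $\mathcal P$ to a finite set $\Xi^N$ and solve the resulting problem by the primal–dual hybrid gradient (PDHG) method. Their Theorems 3.2 and 4.1, for moment and Wasserstein ambiguity sets respectively, bound the error in the value by $C\,\mathbb H(\Xi^N,\Xi)$, where $\mathbb H$ is the Hausdorff distance. The solution obeys a bound of the same order under a growth condition. See [11,13] for related estimates and [19] for higher rates under smoothness. On a cube, the bounds of [12] call for order $\epsilon^{-d}$ scenarios at accuracy $\epsilon$, whatever the loss. Exchange methods [14,20] are adaptive, but they call a global search over $\Xi$ as a subroutine.

We replace the mesh-size bound by one that is optimal on each instance. Our scheme attains the guarantee of [12] with at most a constant times as many scenarios (Theorem 2.1). If the data have Lipschitz constants at most $(1-\mu)L$ for some $\mu\in(0,1)$, we prove the following.

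- For connected $\Xi$, the scheme uses at most a constant times as many scenarios as any method of guaranteed accuracy $\epsilon$, even one designed for the instance. This holds for moment conditions with a Slater point, accessed through scenarios (Theorem 3.1), and for Wasserstein balls of radius $c$ when $\epsilon\le\mu Lc/4$ (Theorem 4.1).
- For arbitrary $\Xi$ and $\mathcal P$, the same holds up to a logarithm (Theorem 2.2). No deterministic method removes that logarithm (Proposition 5.1).
- The scheme uses $o(\epsilon^{-d})$ scenarios if and only if every worst-case distribution is singular with respect to Lebesgue measure. Otherwise no method does (Theorem 5.1).

The closest earlier results concern problems without a decision variable. Baran, Demaine and Katz [4] compare adaptive integration of univariate Lipschitz functions with the smallest proof of accuracy, and obtain a tight logarithmic factor. Bachoc, Cesari and Gerchinovitz [2] show that tree search for Lipschitz maximization (see also [15]) is instance-optimal up to a logarithm, under the same kind of margin $\mu$. Zhao [22] has recently revisited that problem, and we claim nothing new for it. We take the cellwise upper bounds and the benchmark from this literature.

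The new difficulty is the minimization over $x$. A region that is worst for the current decision may be irrelevant at the optimum. We show that the current worst-case distribution nevertheless points to relevant regions *on average*, and we turn this into a deterministic rule by keeping a counter in each cell. The averaging step resembles the analysis of adaptive sampling in [1], and the counters resemble the primal–dual covering algorithm of [3].

Throughout, $\|\cdot\|$ is the Euclidean norm, $\delta_\xi$ is a Dirac measure, $|A|$ is the cardinality of $A$, and $d_W$ is the Wasserstein metric of order one. We write $\Phi(x):=\max_{P\in\mathcal P}\mathbb E_P[f(x,\xi)]$ and $\vartheta:=\vartheta(f)$. The value of (1.1) with $\mathcal P$ replaced by $\mathcal P\cap\mathscr P(A)$ is denoted by $\vartheta_A$. All proofs are in the Appendix.

## 2. Description of the algorithm

In this section, we define the benchmark and the discrete problems. We then state the algorithm and its guarantees for a general ambiguity set.

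### 2.1. Scenario complexity of an instance

A *method* knows $X,\Xi,\mathcal P,L$ and $\epsilon$. It chooses scenarios $\xi\in\Xi$ adaptively, and each scenario reveals the whole function $f(\cdot,\xi)$. The method is *$\epsilon$-accurate* if, for every loss in $\mathcal F_L$, it stops and returns the optimal value within $\epsilon$. A randomized method must do so for every outcome of its random choices.

A nonempty finite set $S\subset\Xi$ is a *certificate* for $f$ if

$$
|\vartheta(g)-\vartheta(f)|\le2\epsilon\quad\text{for all } g\in\mathcal F_L\text{ with } g=f\text{ on }X\times S. \tag{2.1}
$$

Let $N^*(\epsilon)$ be the least size of a certificate. A method returns the same number for all losses that agree on the scenarios it has evaluated. Hence **every $\epsilon$-accurate method evaluates at least $N^*(\epsilon)$ scenarios on $f$.**

### 2.2. Discretization on a partition

Fix a closed cube $B\supset\Xi$ of side $D$. At level $j\ge0$, divide $B$ into $2^{jd}$ congruent cubes, assigning common faces so that the levels form nested partitions. A *cell* $Q$ of level $j$ is a nonempty intersection of $\Xi$ with one of these cubes. Its *size* is $r_Q:=\sqrt d\,D2^{-j}$. Cells of different levels are regarded as distinct.

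Each cell has a fixed scenario $\xi_Q\in Q$, which is inherited by the child that contains it. We shall use repeatedly that

$$
\text{a ball of radius } tr \text{ meets at most } (2t\sqrt d+2)^d \text{ cells of size } r. \tag{2.2}
$$

For a finite partition $\mathcal Q$ of $\Xi$ into cells and a probability vector $p=(p_Q)_{Q\in\mathcal Q}$, put

$$
P^p:=\sum_Qp_Q\delta_{\xi_Q},\qquad R(p):=\sum_Qp_Qr_Q,\qquad F(x,p):=\sum_Qp_Q\big(f(x,\xi_Q)+Lr_Q\big).
$$

We represent $\mathcal P$ by compact convex sets $W(\mathcal Q)$ of probability vectors that satisfy the following, for a constant $\kappa\ge1$ independent of $\mathcal Q$.

**(W1)** $(P(Q))_{Q\in\mathcal Q}\in W(\mathcal Q)$ for every $P\in\mathcal P$.

**(W2)** For every $p\in W(\mathcal Q)$ there is $P\in\mathcal P$ with $d_W(P,P^p)\le\kappa R(p)$.

Such sets always exist with $\kappa=1$: take the closure of the set of vectors in (W1). Indeed, moving the mass of each cell to its scenario costs at most $R(p)$, and $\mathcal P$ is compact for $d_W$. Sections 3 and 4 give explicit choices.

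### 2.3. Adaptive refinement

**Algorithm 2.1.** Set $h:=\epsilon/(4\kappa L)$. Start with the partition formed by the cell of level $0$. Every cell has a counter $z_Q$, initially $0$.

1. Find $(x,p)\in X\times W(\mathcal Q)$ such that $U:=\max_{q\in W(\mathcal Q)}F(x,q)$ satisfies $U-\min_{y\in X}F(y,p)\le\epsilon/2$.
2. If $R(p)\le h$, return $(U,x,p)$.
3. Set $w_Q:=p_Qr_Q$ if $r_Q>h/2$, and $w_Q:=0$ otherwise. Replace each $z_Q$, $Q\in\mathcal Q$, by $z_Q+tw_Q$, where $t\ge0$ is the least number for which one of these counters equals $1$.
4. Split one cell of $\mathcal Q$ whose counter equals $1$ into its children, and go to Step 1.

Step 1 is a finite-dimensional convex–concave problem. The lifting of [12] makes it bilinear, so the averaged PDHG iterates [5] can be used. Our results do not depend on the solver.

Let $N(\epsilon)$ be the number of scenarios evaluated, which equals the number of cells in the final partition.

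Call $s:\Xi\to[0,\infty)$ a *slack* if it is $L$-Lipschitz and $\vartheta(f+s)\le\vartheta(f)+2\epsilon$. Its *critical cells*, taken over all levels, form the set

$$
\mathcal C(s):=\{Q:\ r_Q>h/2,\ \ s(\xi_Q)\le52\kappa Lr_Q\}.
$$

Slacks appear only in the analysis.

**Theorem 2.1.** *Let $f\in\mathcal F_L$ and let (W1)–(W2) hold. Then Algorithm 2.1 stops and has the following properties.*

*(a) If $P$ is associated with the output $p$ by (W2), then*

$$
U-\epsilon\le\min_{y\in X}\mathbb E_P[f(y,\xi)]\le\vartheta\le\Phi(x)\le U. \tag{2.3}
$$

*If a saddle point $(x^*,P^*)$ of (1.1) satisfies $\mathbb E_{P^*}[f(y,\xi)]-\vartheta\ge\nu\|y-x^*\|$ on $X$ for some $\nu>0$, then $\|x-x^*\|\le\epsilon/\nu$.*

*(b) For every slack $s$, at most $2|\mathcal C(s)|$ cells are split. Hence $N(\epsilon)\le1+2^{d+1}|\mathcal C(s)|$.*

*(c) $N(\epsilon)\le(32\sqrt d+2)^d|A|$ for every finite $A\subset\Xi$ with $\kappa L\,\mathbb H(A,\Xi)\le\epsilon$.*

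Parts (a) and (c) recover the mesh-size guarantees of [12]. Part (b) is the source of all the improvements below.

**Theorem 2.2.** *Let $f\in\mathcal F_{(1-\mu)L}$ with $\mu\in(0,1)$, and let (W1)–(W2) hold. There is a constant $C$, depending only on $d,\mu,\kappa$, such that for all $\epsilon>0$,*

$$
N^*(\epsilon)\le N(\epsilon)\le C\,N^*(\epsilon)\log\Big(2+\frac{LD}{\epsilon\,N^*(\epsilon)^{1/d}}\Big).
$$

Since $\kappa=1$ is always available, this theorem needs no constraint qualification.

## 3. DRO with moment ambiguity set

We now consider

$$
\mathcal P=\{P\in\mathscr P(\Xi):\ \mathbb E_P[\psi_i(\xi)]\le0,\ i=1,\dots,k\}.
$$

The scalar functions $\psi_i$ are Lipschitz and are scaled to be $L$-Lipschitz. We are given a distribution $P_0$ and $\sigma>0$ such that

$$
\mathbb E_{P_0}[\psi_i(\xi)]\le-\sigma,\qquad i=1,\dots,k. \tag{3.1}
$$

By Carathéodory's theorem, $P_0$ can be taken with at most $k+1$ atoms, and we assume this.

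Lipschitz continuity of $\psi$ is not listed in [12, Theorem 3.2], but the linear bound can fail without it. For $f=\xi$ and $\psi=\sqrt\xi-1/2$ on $[0,1]$, a grid with least point $t<1/4$ has error at least $\sqrt t/2$.

We use the polytope

$$
W(\mathcal Q):=\Big\{p\ge0:\ \sum_Qp_Q=1,\ \ \sum_Qp_Q\big(\psi_i(\xi_Q)-Lr_Q\big)\le0,\ i=1,\dots,k\Big\}.
$$

Like the scheme of [12], the algorithm then sees $\psi$ only at the scenarios, and we define the benchmark accordingly. A scenario reveals both $f(\cdot,\xi)$ and $\psi(\xi)$. A method must be accurate for every loss in $\mathcal F_L$ and all $L$-Lipschitz moment functions satisfying (3.1). A certificate is a set $S$ such that every such pair agreeing with $(f,\psi)$ on $S$ has value within $2\epsilon$ of $\vartheta$. Its least size $N^*_{\rm mom}(\epsilon)$ is again a lower bound for every method.

**Theorem 3.1.** *Let $f\in\mathcal F_L$, let the $\psi_i$ be $L$-Lipschitz, and let (3.1) hold.*

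*(a) Conditions (W1)–(W2) hold with $\kappa=\max\{1,LD/\sigma\}$. If $A$ consists of the final scenarios and the atoms of $P_0$, then $0\le\vartheta-\vartheta_A\le\epsilon$.*

*(b) Suppose that $\Xi$ is connected, $f\in\mathcal F_{(1-\mu)L}$, and the $\psi_i$ are $(1-\mu)L$-Lipschitz, where $\mu\in(0,1)$. Then for all $\epsilon>0$,*

$$
N^*_{\rm mom}(\epsilon)\le N(\epsilon)\le C\,N^*_{\rm mom}(\epsilon),
$$

*where $C$ depends only on $d,\mu,\kappa$.*

Against methods that know $\psi$ in full, Theorem 2.2 still applies.

## 4. DRO with distance ambiguity set

Next, let $\mathcal P=\{P\in\mathscr P(\Xi):d_W(P,P_0)\le c\}$, where $c>0$ and $P_0\in\mathscr P(\Xi)$ are given. We use

$$
W(\mathcal Q):=\Big\{p\ge0:\ \sum_Qp_Q=1,\ \ d_W(P^p,P_0)\le c+R(p)\Big\}.
$$

When $P_0$ is an empirical distribution, this set is described by linear constraints on a transport plan.

**Theorem 4.1.** *Let $f\in\mathcal F_L$.*

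*(a) Conditions (W1)–(W2) hold with $\kappa=1$. If $A$ is the union of the final scenarios and the support of $P_0$, then $0\le\vartheta-\vartheta_A\le\epsilon$.*

*(b) Suppose that $\Xi$ is connected, $f\in\mathcal F_{(1-\mu)L}$ with $\mu\in(0,1)$, and $0<\epsilon\le\mu Lc/4$. Then*

$$
N^*(\epsilon)\le N(\epsilon)\le C\,N^*(\epsilon),
$$

*where $C$ depends only on $d$ and $\mu$.*

The restriction on $\epsilon$ is mild. At accuracy $Lc$, problem (1.1) can already be replaced by the nominal problem under $P_0$.

## 5. Rates and examples

In this section, $\mathcal P$ is again arbitrary and (W1)–(W2) hold. We first determine when the order $\epsilon^{-d}$ can be improved.

Put $V(P):=\min_{x\in X}\mathbb E_P[f(x,\xi)]$. By the minimax theorem, $\vartheta=\max_{\mathcal P}V$. The maximizers form the set $\mathcal P^*$ of *worst-case distributions*. Let $\varphi_P$ be the density of the absolutely continuous part of $P$, and set

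$$
Z:=\sup_{P\in\mathcal P^*}\int\varphi_P(\xi)^{d/(d+1)}\,d\xi.
$$

**Theorem 5.1.** *There is a constant $C_d$, depending only on $d$, such that for $f\in\mathcal F_L$,*

$$
\limsup_{\epsilon\downarrow0}\epsilon^dN(\epsilon)\le C_d(\kappa L)^dZ^{d+1},
$$

*and for $f\in\mathcal F_{(1-\mu)L}$ with $\mu\in(0,1)$,*

$$
\liminf_{\epsilon\downarrow0}\epsilon^dN^*(\epsilon)\ge C_d^{-1}(\mu L)^dZ^{d+1}.
$$

Note that $Z=0$ exactly when all worst-case distributions are singular. A growth condition in $\xi$ gives explicit rates.

**Corollary 5.1.** *Let $f\in\mathcal F_L$. Suppose there are $x^*\in X$, a nonempty finite set $\Gamma\subset\Xi$, $a>0$ and $q\ge1$ such that*

$$
\mathbb E_P\big[f(x^*,\xi)+a\operatorname{dist}(\xi,\Gamma)^q\big]\le\vartheta\qquad\text{for all }P\in\mathcal P.
$$

*Then, as $\epsilon\downarrow0$, $N(\epsilon)=O(\epsilon^{-d(1-1/q)})$ if $q>1$, and $N(\epsilon)=O(\log(1/\epsilon))$ if $q=1$.*

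For moment sets, the hypothesis holds if $\vartheta+\lambda^{\mathsf T}\psi(\xi)-f(x^*,\xi)\ge a\operatorname{dist}(\xi,\Gamma)^q$ on $\Xi$ for some $\lambda\ge0$. The error is then $O(N^{-2/d})$ for $q=2$, and exponentially small in $N$ for $q=1$. The algorithm knows neither $q$ nor $\Gamma$.

No set chosen in advance can match this. Take $\mathcal P=\mathscr P([0,1]^d)$ and $f=-\frac L2\|\xi-\xi^*\|$, so that $q=1$. For every $\Xi^N$, some $\xi^*$ gives the error $\frac L2\mathbb H(\Xi^N,\Xi)$, which is at least of order $N^{-1/d}$.

Finally, the logarithm in Theorem 2.2 cannot be dropped.

**Proposition 5.1.** *Let $\Xi=[0,9]$, $L=1$ and $\epsilon=16^{-J}/50$, where $J\ge1$ is an integer. There are $X\subset\mathbb R^{2^J}$, an ambiguity set $\mathcal P$, and a family of losses in $\mathcal F_{1/2}$, each with $N^*(\epsilon)\le4$, such that every deterministic $\epsilon$-accurate method evaluates more than $J/4$ scenarios on some member of the family.*

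## 6. Conclusions

One refinement rule, driven by the discrete worst-case distributions, replaces the mesh-size bounds of [12] by bounds that are optimal instance by instance. The factor is constant under the hypotheses of Theorems 3.1 and 4.1, and logarithmic in general.

The results count scenarios rather than arithmetic operations, and the constants grow at least exponentially in $d$. The comparisons require a margin in the Lipschitz constant, and they do not cover methods that may fail with positive probability.

## Appendix. Proofs

### A.1. Proof of Theorem 2.1

Whenever Step 3 is reached, $R(p)>h$, and so

$$
\sum_Qw_Q\ge R(p)-h/2>R(p)/2. \tag{A.1}
$$

Thus Step 3 is well defined, and counters never exceed $1$. Only the finitely many cells with $r_Q>h/2$ can be split, so the algorithm stops.

*(a)* Consider any iteration. For $P'\in\mathcal P$ and $q=(P'(Q))_Q$, Lipschitz continuity and (W1) give $\mathbb E_{P'}[f(x,\xi)]\le F(x,q)\le U$. Hence

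$$
\vartheta\le\Phi(x)\le U. \tag{A.2}
$$

Let $P$ be associated with $p$ by (W2). For every $y\in X$,

$$
\mathbb E_P[f(y,\xi)]\ge F(y,p)-(1+\kappa)LR(p)\ge U-\epsilon/2-2\kappa LR(p).
$$

At termination $2\kappa LR(p)\le\epsilon/2$, which proves (2.3). Under the growth condition, $\nu\|x-x^*\|\le\Phi(x)-\vartheta\le\epsilon$.

*(b)* Fix a slack $s$, and let $x^\circ$ solve (1.1) for the loss $f+s$. Consider an iteration that reaches Step 3, and write $R=R(p)$. The function $f(x^\circ,\cdot)+s$ is $2L$-Lipschitz, so (W2) gives

$$
\sum_Qp_Q\big(f(x^\circ,\xi_Q)+s(\xi_Q)\big)\le\vartheta+2\epsilon+2\kappa LR.
$$

By Step 1 and (A.2),

$$
\sum_Qp_Qf(x^\circ,\xi_Q)=F(x^\circ,p)-LR\ge\vartheta-\epsilon/2-LR.
$$

Subtracting and using $\epsilon=4\kappa Lh<4\kappa LR$, we get

$$
\sum_Qp_Qs(\xi_Q)\le\tfrac52\epsilon+3\kappa LR\le13\kappa LR.
$$

A noncritical cell with $w_Q>0$ has $r_Q<s(\xi_Q)/(52\kappa L)$. Together with (A.1), this gives

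$$
\sum_{Q\notin\mathcal C(s)}w_Q\le\frac R4\le\frac12\sum_Qw_Q.
$$

So in every iteration, critical cells receive at least half of the total increase of the counters.

Let $z_Q$ now denote the last value of the counter of $Q$, over all cells ever created. Every split cell has $z_Q=1$. The number of splits is therefore at most

$$
\sum_Qz_Q\le2\sum_{Q\in\mathcal C(s)}z_Q\le2|\mathcal C(s)|.
$$

Each split adds at most $2^d-1$ scenarios.

*(c)* We may assume that a split occurs. Then some level has size $r\in(h/4,h/2]$. No cell of this level is split, so $N(\epsilon)$ is at most the number of its cells. Each of them meets a ball of radius $4h<16r$ centred in $A$. Apply (2.2). ∎

### A.2. Proof of Theorem 2.2

The algorithm is $\epsilon$-accurate, so $N^*(\epsilon)\le N(\epsilon)$.

Let $S$ be a smallest certificate and put $s:=\mu L\operatorname{dist}(\cdot,S)$. The loss $f+s$ belongs to $\mathcal F_L$ and agrees with $f$ on $X\times S$. By (2.1), $s$ is a slack.

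A critical cell of size $r$ has its scenario within $52\kappa r/\mu$ of $S$. By (2.2), each level contains at most $C|S|$ critical cells. The levels with $2^{jd}\le|S|$ contain at most $2|S|$ cells in total. Every other level containing a critical cell satisfies

$$
|S|^{1/d}<2^j<8\sqrt d\,\kappa LD/\epsilon.
$$

Summing over these levels and applying Theorem 2.1(b) proves the claim. ∎

### A.3. Two lemmas

To remove the logarithm, we extract a larger slack from a certificate. For a nonempty finite $S\subset\Xi$ and $\xi,\eta\in\Xi$, define

$$
\omega(\xi,\eta):=\min_{a\in S}\big\{\|\xi-a\|-(1-\mu)\|\eta-a\|\big\},
$$

$$
\gamma(\eta):=\max_{\xi\in\Xi}\big\{\omega(\xi,\eta)-(1-\mu/2)\|\xi-\eta\|\big\}.
$$

The function $\gamma$ is $2$-Lipschitz, and $\gamma(\eta)\ge\omega(\eta,\eta)=\mu\operatorname{dist}(\eta,S)\ge0$.

The first lemma is a variant of McShane's extension that preserves convexity in $x$.

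**Lemma A.1.** *For a $(1-\mu)L$-Lipschitz function $u$ on $\Xi$, put*

$$
\hat u(\xi):=\max_{\eta\in\Xi}\{u(\eta)+L\omega(\xi,\eta)\}.
$$

*Then $\hat u$ is $L$-Lipschitz, $\hat u\ge u$, and $\hat u=u$ on $S$. Applying this operation to each $f(x,\cdot)$, for $f\in\mathcal F_{(1-\mu)L}$, gives a loss $\hat f\in\mathcal F_L$.*

*Proof.* The function $\omega$ is $1$-Lipschitz in $\xi$. Taking $\eta=\xi$ gives $\hat u\ge u$. For $a\in S$ we have $\omega(a,\eta)\le-(1-\mu)\|\eta-a\|$, so $\hat u(a)\le u(a)$. Maximization over the compact set $\Xi$ preserves joint continuity and convexity in $x$. ∎

**Lemma A.2.** *Let $\Xi$ be connected and $K\ge1$. The number of cells, over all levels, with $\gamma(\xi_Q)\le Kr_Q$ is at most $C(d,\mu,K)|S|$.*

*Proof.* Let $Q$ be such a cell, of size $r$, and let $a\in S$ be nearest to $\xi_Q$. Then

$$
\|a-\xi_Q\|\le Kr/\mu,\qquad\gamma(a)\le3Kr/\mu. \tag{A.3}
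$$

Put $\rho:=16Kr/\mu^2$. The number of cells with $\rho>D/2$ is bounded in terms of $d,\mu,K$, so assume $\rho\le D/2$. Some point of $\Xi$ lies at distance at least $D/2$ from $a$. By connectedness, there is $\xi\in\Xi$ with $\|\xi-a\|=\rho$.

We claim that some $b\in S$ satisfies

$$
\mu\rho/8\le\|b-a\|\le2\rho/\mu. \tag{A.4}
$$

Let $b\in S$ and $t=\|b-a\|$. If $t<\mu\rho/8$, then

$$
\|\xi-b\|-(1-\mu)t\ge\rho-2t\ge(1-\mu/4)\rho.
$$

If $t>2\rho/\mu$, the same expression is at least $\mu t-\rho\ge\rho$. So if the claim failed, we would have $\omega(\xi,a)\ge(1-\mu/4)\rho$. This gives $\gamma(a)\ge\mu\rho/4=4Kr/\mu$, contradicting (A.3).

Now list $S$ in farthest-first order [9]. That is, $a_1$ is arbitrary, and $a_i$ is a point of $S$ farthest from $\{a_1,\dots,a_{i-1}\}$. Call this distance $\ell_i$, with $\ell_1=\infty$. The sequence $\ell_i$ is nonincreasing, and every point of $S$ is at distance less than $r$ from some $a_i$ with $\ell_i\ge r$.

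Choose such points $a_i$ and $a_j$ for $a$ and $b$. They are distinct, because (A.4) gives $\|a-b\|\ge2r$. With $m:=\max\{i,j\}$ and $K':=34K/\mu^3$, (A.3) and (A.4) yield

$$
r\le\ell_m\le\|a_i-a_j\|\le K'r,\qquad\|a_m-\xi_Q\|\le K'r.
$$

Charge $Q$ to $a_m$. By the first relation, a given point is charged from at most $1+\log_2K'$ levels. By the second and (2.2), it is charged at most $(2K'\sqrt d+2)^d$ times per level. ∎

Theorem 2.1(b) and Lemma A.2 with $K=104\kappa$ show that, for connected $\Xi$,

$$
L\gamma/2\text{ is a slack}\quad\Longrightarrow\quad N(\epsilon)\le C(d,\mu,\kappa)|S|. \tag{A.5}
$$

### A.4. Proof of Theorem 3.1

*(a)* Condition (W1) follows from $\psi_i\ge\psi_i(\xi_Q)-Lr_Q$ on $Q$.

For $p\in W(\mathcal Q)$ and $R=R(p)$, we have $\mathbb E_{P^p}[\psi_i]\le LR$. We use the standard mixture with a Slater point (cf. [11,13]):

$$
P:=(1-t)P^p+tP_0,\qquad t:=\frac{LR}{LR+\sigma}.
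$$

Then $P\in\mathcal P$ and $d_W(P,P^p)\le tD\le LDR/\sigma$, which is (W2). At termination this $P$ is supported on $A$, so (2.3) gives $\vartheta-\epsilon\le V(P)\le\vartheta_A\le\vartheta$.

*(b)* The first inequality holds because the algorithm is accurate on the whole class of instances.

Let $S$ be a smallest certificate. Apply Lemma A.1 to $f$ and to $u_i:=-\psi_i$. The functions $-\hat u_i$ are $L$-Lipschitz and agree with $\psi_i$ on $S$. They satisfy (3.1), since $-\hat u_i\le\psi_i$. Hence the problem with loss $\hat f$ and moment functions $-\hat u_i$ has value at most $\vartheta+2\epsilon$. Let $x^\circ$ solve it.

For continuous data on a compact set, the Slater condition gives multipliers $\lambda\ge0$ for which the worst-case expectation equals the maximum of the Lagrangian over $\Xi$ (see, e.g., [18]). Thus

$$
\hat f(x^\circ,\xi)+\sum_i\lambda_i\hat u_i(\xi)\le\vartheta+2\epsilon\qquad\text{for all }\xi\in\Xi.
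$$

Use the same $\eta$ in the definition of every extension. For all $\xi,\eta\in\Xi$, we obtain

$$
f(x^\circ,\eta)-\lambda^{\mathsf T}\psi(\eta)+\Big(1+\sum_i\lambda_i\Big)L\omega(\xi,\eta)\le\vartheta+2\epsilon.
$$

Since $\max_\xi\omega(\xi,\eta)\ge\gamma(\eta)\ge0$, it follows that

$$
f(x^\circ,\eta)+L\gamma(\eta)\le\vartheta+2\epsilon+\lambda^{\mathsf T}\psi(\eta).
$$

Integrating against any $P\in\mathcal P$ gives $\vartheta(f+L\gamma)\le\vartheta+2\epsilon$. So $L\gamma/2$ is a slack, and (A.5) applies. ∎

### A.5. Proof of Theorem 4.1

*(a)* For $p=(P(Q))_Q$ we have $d_W(P,P^p)\le R(p)$, so the triangle inequality gives (W1).

Let $p\in W(\mathcal Q)$ and $t:=d_W(P^p,P_0)$. If $t\le c$, take $P=P^p$. Otherwise take

$$
P=(c/t)P^p+(1-c/t)P_0.
$$

By convexity of $d_W$, we have $d_W(P,P_0)\le c$ and $d_W(P,P^p)\le t-c\le R(p)$. This is (W2). At termination $P$ is supported on $A$, and (2.3) gives the bound on $\vartheta_A$ as before.

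*(b)* Let $S$ be a smallest certificate, so that $\vartheta(\hat f)\le\vartheta+2\epsilon$ by Lemma A.1. Let $x^\circ$ solve (1.1) for $\hat f$.

We use Wasserstein duality [8]: for continuous $u$ on the compact set $\Xi$ and $c>0$,

$$
\max_{P\in\mathcal P}\mathbb E_P[u]=\min_{\lambda\ge0}\Big\{\lambda c+\int\max_{\xi\in\Xi}\big(u(\xi)-\lambda\|\xi-\eta\|\big)\,P_0(d\eta)\Big\}.
$$

Take $u=\hat f(x^\circ,\cdot)$ and a minimizer $\lambda$, and denote the integrand by $v(\eta)$. Then $v$ is $\lambda$-Lipschitz, $v\ge f(x^\circ,\cdot)$, and

$$
\lambda c+\mathbb E_{P_0}[v]\le\vartheta+2\epsilon. \tag{A.6}
$$

On the other hand,

$$
\vartheta\le\Phi(x^\circ)\le\mathbb E_{P_0}[f(x^\circ,\xi)]+(1-\mu)Lc.
$$

Therefore $\lambda\le(1-\mu)L+2\epsilon/c\le(1-\mu/2)L$. By the definition of $\hat f$,

$$
v(\eta)\ge\max_{\xi\in\Xi}\big\{f(x^\circ,\eta)+L\omega(\xi,\eta)-\lambda\|\xi-\eta\|\big\}\ge f(x^\circ,\eta)+L\gamma(\eta).
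$$

For every $P\in\mathcal P$, (A.6) gives $\mathbb E_P[v]\le\mathbb E_{P_0}[v]+\lambda c\le\vartheta+2\epsilon$. Hence $L\gamma/2$ is a slack, and (A.5) applies with $\kappa=1$. ∎

### A.6. Proof of Theorem 5.1

*Lower bound.* Let $P\in\mathcal P^*$ with $\varphi_P\ne0$, and put $e_m:=\inf_{|S|\le m}\mathbb E_P[\operatorname{dist}(\xi,S)]$. Zador's theorem [10, Theorem 6.2] states that, for compactly supported $P$,

$$
\lim_{m\to\infty}m^{1/d}e_m=J_d\Big(\int\varphi_P^{d/(d+1)}\Big)^{(d+1)/d},
$$

where $J_d>0$ depends only on $d$. For every certificate $S$,

$$
\vartheta+2\epsilon\ge\vartheta\big(f+\mu L\operatorname{dist}(\cdot,S)\big)\ge\vartheta+\mu L\,\mathbb E_P[\operatorname{dist}(\xi,S)].
$$

Thus $\mu L\,e_{N^*(\epsilon)}\le2\epsilon$. Every $e_m$ is positive, so $N^*(\epsilon)\to\infty$. The bound follows from the displayed limit by taking the supremum over $P$.

*Upper bound.* The function $V$ is concave and weakly continuous, so $\mathcal P^*$ is convex and compact. For positive Lipschitz functions $u$ on $B$, put

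$$
G(u,P):=\mathbb E_P[u]+\int_Bu^{-d}.
$$

Fix $P\in\mathcal P^*$ and write $\varphi=\varphi_P$. Let $u_m$ be $\varphi^{-1/(d+1)}$ truncated to $[1/m,m]$, redefined as $1/m$ on a Lebesgue null set that carries the singular part of $P$. Almost everywhere,

$$
\varphi u_m+u_m^{-d}\le2\varphi^{d/(d+1)}+\varphi/m+m^{-d}.
$$

Each $u_m$ is a limit, in $L^1$ of $P$ plus Lebesgue measure, of Lipschitz functions with values in $[1/m,m]$. Letting $m\to\infty$ gives $\inf_uG(u,P)\le2Z$.

The function $G$ is convex in $u$, and it is affine and continuous in $P$ on the compact convex set $\mathcal P^*$. Fan's minimax theorem [7] therefore gives $\inf_u\max_{P\in\mathcal P^*}G\le2Z$. Fix $b>2Z$. Choosing a function with $\max_{\mathcal P^*}G<b$ and dividing it by $b$, we obtain a positive Lipschitz $u$ with

$$
\max_{P\in\mathcal P^*}\mathbb E_P[u]\le1,\qquad\int_Bu^{-d}\le b^{d+1}.
$$

We claim that $\epsilon u$ is a slack for small $\epsilon$. It is then $L$-Lipschitz on $B$. By the minimax theorem,

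$$
\vartheta\le\vartheta(f+\epsilon u)=V(P_\epsilon)+\epsilon\,\mathbb E_{P_\epsilon}[u]
$$

for some $P_\epsilon\in\mathcal P$. Hence $V(P_\epsilon)\to\vartheta$, and all accumulation points of $P_\epsilon$ lie in $\mathcal P^*$. So $\mathbb E_{P_\epsilon}[u]\le2$ for small $\epsilon$, which proves the claim.

If $y$ lies in the cube of a critical cell of size $r$, then $\epsilon u(y)\le53\kappa Lr$. This cube has volume $(r/\sqrt d)^d$, and $y$ lies in one cube per level. Summing a geometric series over the levels gives

$$
|\mathcal C(\epsilon u)|\le2\int_B\Big(\frac{53\sqrt d\,\kappa L}{\epsilon u(y)}\Big)^ddy\le2\Big(\frac{53\sqrt d\,\kappa L}{\epsilon}\Big)^db^{d+1}.
$$

Apply Theorem 2.1(b), let $\epsilon\downarrow0$, and then let $b\downarrow2Z$. ∎

### A.7. Proof of Corollary 5.1

Decrease $a$ so that $s:=a\operatorname{dist}(\cdot,\Gamma)^q$ is $L$-Lipschitz on $\Xi$. Then $s$ is a slack for every $\epsilon$. A critical cell of size $r$ lies within $O(r^{1/q})$ of $\Gamma$, so by (2.2) there are $O(r^{-d(1-1/q)})$ such cells. Sum over the levels with $r>h/2$ and apply Theorem 2.1(b). ∎

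### A.8. Proof of Proposition 5.1

*The instances.* For words $\alpha,\beta\in\{0,1\}^J$, put $\Delta(\alpha,\beta):=16^{-m}$ if they first differ at position $m$, and $\Delta(\alpha,\alpha):=0$. This is a metric. The numbers

$$
a_\alpha:=\sum_j\alpha_j4^{-j},\qquad\theta_\alpha:=\tfrac14\sum_j\alpha_j16^{-j}
$$

satisfy, with $\Delta=\Delta(\alpha,\beta)$,

$$
\tfrac49\Delta\le(a_\alpha-a_\beta)^2\le\tfrac{16}9\Delta,\qquad\tfrac7{30}\Delta\le|\theta_\alpha-\theta_\beta|\le\tfrac4{15}\Delta. \tag{A.7}
$$

Let $X$ be the simplex with vertices $e_\beta$, and let $\mathcal P$ be the convex hull of the distributions

$$
P_\alpha:=\tfrac12\big[\delta_{\theta_\alpha}+a_\alpha\delta_3+(1-a_\alpha-a_\alpha^2)\delta_6+a_\alpha^2\delta_9\big].
$$

Call the points $\theta_\alpha,3,6,9$ *nodes*. For each word $\tau$, let $f_\tau$ be linear in $x$ and affine in $\xi$ between consecutive nodes, with

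$$
f_\tau(e_\beta,\theta_\alpha):=\max\{2\Delta(\beta,\tau),\ \Delta(\alpha,\tau)/16\}.
$$

Its values at $(e_\beta,3)$, $(e_\beta,6)$ and $(e_\beta,9)$ are $2a_\beta-a_\beta^2$, $-a_\beta^2$ and $-1-a_\beta^2$, respectively. By (A.7) and $0\le a_\beta\le1/3$, all slopes are at most $1/3$ in absolute value. So $f_\tau\in\mathcal F_{1/2}$. Direct computation gives

$$
2\,\mathbb E_{P_\alpha}[f_\tau(e_\beta,\xi)]=f_\tau(e_\beta,\theta_\alpha)-(a_\alpha-a_\beta)^2.
$$

*Four scenarios suffice.* Let $g\in\mathcal F_1$ agree with $f_\tau$ at $\theta_\tau,3,6,9$. By (A.7), for all $x\in X$,

$$
\mathbb E_{P_\tau}[g(x,\xi)]=\mathbb E_{P_\tau}[f_\tau(x,\xi)]\ge0.
$$

Since $g(e_\tau,\theta_\tau)=0$, we also have, for every $\alpha$,

$$
2\,\mathbb E_{P_\alpha}[g(e_\tau,\xi)]\le|\theta_\alpha-\theta_\tau|-(a_\alpha-a_\tau)^2\le0.
$$

Hence $\vartheta(g)=0=\vartheta(f_\tau)$, and $N^*(\epsilon)\le4$.

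*They cannot be found quickly.* Suppose a deterministic $\epsilon$-accurate method evaluates at most $J/4$ scenarios on every $f_\tau$. We answer each evaluation by revealing $f_\tau$ at two consecutive nodes that enclose it.

The data at $3,6,9$ do not depend on $\tau$. If $\alpha$ first differs from $\tau$ at position $m<J$, then $f_\tau(\cdot,\theta_\alpha)$ depends only on $\tau_1,\dots,\tau_{m+1}$. Indeed, if $\beta$ agrees with $\tau$ on these positions, the second term attains the maximum in the definition. Otherwise both terms are determined.

We construct $\tau$ during the run. If $\ell$ letters are fixed and $\theta_\alpha$ is to be revealed, we append $1-\alpha_{\ell+1}$ and then $0$. This determines the answer and ensures $\alpha\ne\tau$. At most $J/4$ evaluations fix at most $J$ letters. Completing $\tau$ arbitrarily, we obtain a full run on $f_\tau$ in which $\theta_\tau$ is never revealed.

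Add to $f_\tau$ the piecewise affine function of $\xi$ that equals $16^{-J}/10$ at $\theta_\tau$ and $0$ at all other nodes. Its slope is at most $3/7$ by (A.7), and it vanishes at every evaluated scenario. The new loss belongs to $\mathcal F_1$. Testing with $P_\tau$ shows that its value is at least $16^{-J}/20>2\epsilon$. This contradicts $\epsilon$-accuracy. ∎
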